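# Detecting Even Cycles in Dynamic Graphs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite digraph whose edges carry $k$-dimensional integer labels represents an infinite periodic digraph, called a dynamic digraph. We show that one can decide in polynomial time whether the dynamic digraph has a simple directed cycle of even length. The dimension is part of the input and the labels are written in binary, so a shortest such cycle may be exponentially long. The result extends, and uses, both the cycle test of Kosaraju and Sullivan and the even cycle test for finite digraphs of Robertson, Seymour and Thomas and of McCuaig. We also prove that every strongly connected dynamic digraph of dimension at least three has an even cycle. This fails in dimension two.

## 1 Introduction

A regular array of identical circuit cells can be described by a finite *static* digraph, in which the label of an edge is the vector from the cell of its tail to the cell of its head. The infinite digraph so described is called *dynamic*. Answering a question of Iwano and Steiglitz [5], Kosaraju and Sullivan [9] showed how to decide in polynomial time whether a dynamic digraph has a directed cycle. Here we ask whether it has a simple directed cycle of even length. In an array of inverters, these are the loops with positive feedback.

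Much has been learned about dynamic graphs since [9]. Cohen and Megiddo gave a strongly polynomial cycle test for fixed dimension [3], and polynomial algorithms for components and bipartiteness [2]. Iwano and Steiglitz [6] tested planarity without accumulation points in one and two dimensions. On the other hand, reachability is NP-complete for binary labels, and 3-colorability is undecidable in two dimensions. A recent table of results appears in [11].

The known methods detect odd cycles, because an odd closed walk contains an odd cycle. An even closed walk need not contain an even cycle. For finite digraphs the even cycle problem was settled by Robertson, Seymour and Thomas [13] and by McCuaig [10]. We know of no earlier treatment of it for dynamic digraphs. It is not enough to run the finite algorithm on a piece of polynomial size. If the static digraph is one vertex with loops labeled $a$ and $-b$, where $a$ and $b$ are coprime odd positive integers, then cycles exist, but each has length divisible by $a+b$.

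We give a deterministic polynomial time algorithm for arbitrary dimension and binary labels. It repeatedly removes finite pieces that are attached through small separators. What remains is one-dimensional and thin, or is planar after a standard splitting of its vertices, or necessarily has an even cycle. In the planar case the answer is determined by short cycles and a few explicit long ones. The same reductions show that a strongly connected dynamic digraph without even cycles has dimension at most two.

The translation into perfect matchings and the finite versions of our two reductions come from [14, 13, 10]. Directed separators of size one in infinite digraphs are studied in [1], and the idea of testing planarity on a finite window appears in [6]. Our contribution is to perform the reductions periodically, to carry the structure theorem of [13, 10] over to the resulting infinite graphs, and to solve the two remaining cases with binary labels.

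Section 2 sets up the framework. Section 3 removes separators of size one, and section 4 treats the thin case. Section 5 reduces the other cases to planar graphs, which are treated in section 6. Section 7 gives the algorithm and the two main theorems, and section 8 lists open problems.

## 2 Matching Framework

**Definition 2.1** A *labeled digraph* $(G(V,E),T,w)$ is a finite digraph with labels $T:E\to\mathbf Z^k$ and weights $w:E\to\mathbf Z_2$. Loops and parallel edges are allowed. Put $n=|V|$ and $m=|E|$. The *dynamic digraph* $D$, of *dimension* $k$, has vertex set $V\times\mathbf Z^k$. For each edge $e$ from $u$ to $v$ and each $x\in\mathbf Z^k$, it has an edge of weight $w(e)$ from $(u,x)$ to $(v,x+T(e))$. The set $V\times\{x\}$ is *cell* $x$, and $X^t$ denotes the translate of $X$ by $t$.

Paths and cycles are always simple. A directed cycle is *even* if its weight is $0$, and a weighted digraph is *even-free* if it has no even cycle. Ordinary parity is the case $w\equiv1$. All our graphs have finite degrees.

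Shifting all copies of a vertex by a fixed vector changes the labels, but gives an isomorphic dynamic graph. In a connected static graph we can thereby make the labels zero on a spanning tree. We call this a *tree labeling*.

Our first step is the decomposition of [9], which is related to that of [7].

**Theorem 2.2** *In polynomial time we can compute at most $n$ labeled digraphs whose dynamic digraphs are, up to weight-preserving isomorphism, the strong components of $D$.*

**Proof:** Call an edge $e$ useful if its weak component in $G$ has a nonnegative circulation $y$ with $y_e\ge1$ and $\sum_f y_fT(f)=0$. This is a linear program. Delete the other edges, and repeat until all edges are useful. A directed cycle of $D$ projects to a closed walk with label sum zero, and no edge of such a walk is ever deleted.

In a remaining component, add the circulations of all its edges and scale to integers. An Euler tour gives a closed walk with label sum zero through every edge. Thus every copy of a remaining edge lies on a closed walk of $D$, and the strong components of $D$ are the weak components of what remains. Take a tree labeling of each remaining static component, and express its labels in a basis of the lattice they generate. ∎

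An *instance* will mean a labeled digraph of dimension $r\ge1$ whose dynamic digraph $D$ is strongly connected. We record two elementary facts.

**Theorem 2.3** *Deleting a finite set from a connected dynamic graph of dimension $r\geq 1$ leaves finitely many components. If $r\ge2$, exactly one is infinite. If $r=1$, all sufficiently high cells lie in one component, and so do all sufficiently low cells.*

**Proof:** Assume the set is nonempty. Every component is adjacent to it, so there are finitely many. Fix undirected paths from each vertex of cell $0$ to each vertex of cell $0$ and of the cells given by the unit vectors. Only finitely many translates of these paths meet the deleted set. Hence, outside a large box, cells adjacent in the lattice lie in one component. ∎

**Theorem 2.4** *Let $x$ be a vertex of a dynamic digraph. In polynomial time we can list a family containing every set $S$ of at most four vertices other than $x$ with the following property: the set $X$ reachable from $x$ while avoiding $S$ has at most $2n$ vertices, and every vertex of $S$ receives an edge from $X$. The same holds for undirected graphs.*

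**Proof:** Suppose a proper subset of $S$ has been guessed. A search from $x$ that avoids this subset meets another vertex of $S$ among its first $2n+1$ vertices. Branching to depth four gives $O(n^4)$ sets. ∎

**Definition 2.5** A *matched graph* is a bipartite graph $B$, with classes called plus and minus, together with a perfect matching $M$ and signs $\sigma:E(B)\to\mathbf Z_2$. By a *matching of $B$* we always mean a perfect matching that differs from $M$ in finitely many edges. The *defect* of a cycle $Q$ of length $2\ell$ is
$$\beta(Q)=\sigma(Q)+\ell+1\pmod 2 .$$
For matchings $N,N'$, let $\beta(N,N')$ be the sum of the defects of the cycles of $N\triangle N'$. We call $B$ *good* if this is always zero.

Note that $(-1)^{\beta(N,N')}$ is the ratio of the terms that $N$ and $N'$ contribute to a finite signed determinant. Therefore
$$\beta(N,N'')=\beta(N,N')+\beta(N',N'').$$
So, for any one matching $N$, the graph $B$ is good iff all $N$-alternating cycles have defect zero.

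The *digraph of $B$* is obtained by directing the edges outside $M$ from plus to minus and contracting $M$. An edge $e$ gets weight $\sigma(e)+\sigma(f)+1$, where $f$ is the edge of $M$ at its minus end. Directed cycles correspond to $M$-alternating cycles, and their weight is the defect plus one. Hence $B$ is good iff its digraph is even-free. The digraph is strongly connected iff $B$ is connected and every edge lies in a matching.

Every weighted digraph arises in this way. Replace each vertex $v$ by an edge $v^-v^+\in M$ of sign $0$, and each edge $e$ from $u$ to $v$ by an edge $u^+v^-$ of sign $w(e)+1$. Both constructions commute with translations, so we regard an instance interchangeably as $D$ or as $B$.

**Definition 2.6** A vertex set is *balanced* if it has equally many vertices in the two classes. A matched graph $B$ with at least six vertices is a *brace* if, for every balanced set $S$ of four vertices, $B-S$ has a perfect matching differing finitely from $M$. Such a set $S$ is a *trisector* if $B-S$ has at least three components.

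A matching of $B-\{u_1^-,u_2^-,v_1^+,v_2^+\}$ exists iff the digraph has two disjoint paths from $\{u_1,u_2\}$ to $\{v_1,v_2\}$. By Menger's theorem, $B$ is therefore a brace iff its digraph is *strongly 2-connected*: it has at least three vertices and remains strongly connected after any one is deleted.

**Theorem 2.7** ([13, 10]) *(a) One can decide in polynomial time whether a finite weighted digraph is even-free. (b) A finite good brace that is nonplanar and has more than 14 vertices has a trisector.*

In (a), weights are simulated by subdividing edges. Part (b) is the consequence we need of the following published theorem (see also [4, Theorem 1.3]). A brace with a Pfaffian orientation is the Heawood graph, which has 14 vertices, or is built from planar braces by trisums. A trisum glues three graphs along a 4-cycle, whose vertices become a trisector. Good signs give a Pfaffian orientation by directing the edges of sign $0$ from plus to minus and the others backwards. Parallel edges play no role.

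## 3 Separators of Size One

**Definition 3.1** A *funnel* in a strongly connected digraph is a finite nonempty vertex set $X$ such that all edges leaving $X$ end in one vertex $v\notin X$, its *mouth*. An *entry* is the head of an edge entering $X$. For each entry $x$ fix a directed path $P_x$ from $x$ to $v$. It lies in $X\cup\{v\}$.

To *collapse* $X$, delete it and replace each entering edge $(y,x)$ by an edge $(y,v)$ of weight $w(y,x)+w(P_x)$. The *test digraph* of $X$ has vertex set $X\cup\{v\}$, all edges with tail in $X$, and an edge $(v,x)$ of weight $w(P_x)+1$ for each entry $x$.

*Reverse funnels* are defined by reversing all edges, and the results below apply to them as well.

**Theorem 3.2** *Let $H$ be strongly connected, with funnels $X_i$ and mouths $v_i$ such that $X_i$ is disjoint from $X_j\cup\{v_j\}$ for $i\ne j$. Let $H'$ result from collapsing them all. Then $H'$ is strongly connected, and $H$ is even-free iff $H'$ and all the test digraphs are even-free.*

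**Proof:** A path through a funnel can be replaced by a new edge, so $H'$ is strongly connected.

Suppose $H$ is even-free. A cycle of $H'$ uses at most one new edge per funnel, so it expands to a cycle of $H$ of the same weight. Thus $H'$ is even-free. Now let $(y,x)$ enter a funnel $X$ with mouth $v$. A path from $v$ to $y$ avoids $X$, since it could not leave $X$ again. With $(y,x)$, it closes every path from $x$ to $v$ into a cycle. All paths from $x$ to $v$ therefore have weight $w(P_x)$, and the test digraph is even-free.

Conversely, a cycle of $H$ either lies within one funnel, or meets each funnel in at most one segment, which leads from an entry $x$ to the mouth. If the test digraphs are even-free, a cycle of the first kind is odd, and each such segment has weight $w(P_x)$. A cycle of the second kind then gives a cycle of $H'$ of the same weight. ∎

A funnel $X$ of an instance is *separated* if the vertices of $X\cup\{v\}$ are copies of distinct static vertices. Its translates then satisfy the hypothesis of Theorem 3.2. Collapsing them all gives an instance with fewer static vertices.

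**Theorem 3.3** *If an instance has a funnel, then it has a separated funnel, and one can be found in polynomial time.*

**Proof:** For a finite set $X$, let $d(X)$ count the vertices outside $X$ that receive an edge from $X$. This function is submodular. It is positive on nonempty sets because $D$ is infinite and strongly connected. Take a smallest funnel $X$, with mouth $v$. For $t\neq0$,
$$d(X\cap X^t)\le d(X)+d(X^t)-d(X\cup X^t)\le1 .$$
Since $X\ne X^t$, minimality gives $X\cap X^t=\emptyset$.

Suppose $v=x^t$ with $x\in X$. The vertex $x^{-t}$ lies in none of $X,X^t,X^{2t},\dots$. A path from $x$ to $x^{-t}$ must therefore pass through all of $x^t,x^{2t},\dots$, which is impossible. Thus $X$ is separated.

By minimality, $X$ is the set reachable in $D-v$ from any of its vertices. We find a translate of it by applying Theorem 2.4 to each vertex of cell $0$. ∎

Collapsing also lets us approximate an infinite brace by finite ones.

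**Theorem 3.4** *Let $D$ be even-free and strongly 2-connected, and let $U$ be a finite set of at least three vertices. There is a finite, even-free, strongly 2-connected digraph $H$ with $U\subseteq V(H)\subseteq V(D)$ whose edges incident with $U$ are exactly those of $D$.*

**Proof:** Let $U'$ consist of $U$ and its neighbors. Consider finite, even-free, strongly connected digraphs $H$ with $U'\subseteq V(H)\subseteq V(D)$ that have the required edges at $U$, and in which $U'-v$ lies in one strong component of $H-v$ for every $v$.

One such $H$ is a subgraph of $D$. Take the edges at $U$, a path for each ordered pair in $U'$, and, for each inner vertex of that path, a path for the same pair avoiding that vertex.

Choose $H$ with the fewest vertices. If some $H-v$ is not strongly connected, it has a source component and a different sink component. One of them, $X$, misses $U'$, and it is a funnel or reverse funnel with mouth $v$. No vertex of $U$ is adjacent to $X$, so collapsing $X$ leaves the edges at $U$ unchanged. Every path between remaining vertices becomes a path on a subset of its vertices. By Theorem 3.2 this contradicts minimality. ∎

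## 4 Even Cycles in Thin Dynamic Digraphs

**Definition 4.1** For an instance with $r=1$, let $f^+$ be the largest total label of a set of vertex-disjoint directed cycles of $G$. Define $f^-$ likewise for the labels $-T$. The instance is *thin* if $\min(f^+,f^-)=1$ or $f^+=f^-=2$. Instances with $r\ge2$ are not thin.

Both numbers are positive by strong connectivity. Sets of disjoint cycles are the perfect matchings of the static bipartite graph, so both are computed by solving assignment problems.

**Theorem 4.2** *Even cycles in a thin instance can be detected in polynomial time.*

**Proof:** Assume $f^+\le f^-$. Replace each vertex $v$ by a directed edge $(v^-,v^+)$ of label and weight zero. Duality for the assignment problem gives integers $y$, with sum $f^+$, such that $y(u^+)+y(v^-)\ge T(e)$ for each edge $e$ from $u$ to $v$, and $y(v^+)+y(v^-)\ge0$ for each $v$.

Shift $v^+$ by $y(v^+)$ and $v^-$ by $-y(v^-)$. Now the original edges have nonpositive labels, and the new edges have nonnegative labels with sum $f^+$. Exactly $f^+$ edges cross each boundary between consecutive cells upwards.

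We first bring all labels into $[-4,2]$. If $f^+=f^-=2$, they are already there. Indeed, each edge lies on a static cycle with label at least $-2$, whose positive labels sum to at most $2$.

Let $f^+=1$. A *climb* is a path that starts at the head of the upward edge entering a cell, stays in that cell, and finishes with the upward edge leaving it. Climbs exist, since $G$ has a cycle of label $1$. Adding each label to its edge's weight changes the weight of every climb and of no dynamic cycle. We may thus assume that some climb has weight $0$, so that the weights of climbs form a subgroup of $\mathbf Z_2$.

Now replace every label below $-2$ by $-2$, keeping the weights. We claim that the set of weights of dynamic cycles is unchanged. A cycle crosses each boundary at most once in each direction. If it uses an edge of label $-d$ with $d\ge2$, then its part in the $d-1$ skipped cells is a succession of $d-1$ climbs. These can be replaced by any positive number of climbs of the same total weight, with the part above shifted accordingly. Distinct downward edges of a cycle cross disjoint sets of boundaries. So this converts cycles for either labeling into cycles for the other, proving the claim.

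With labels in $[-4,2]$, at most $4m$ edges cross a boundary downwards, and a cycle uses at most two edges in each direction. The *type* of a cycle at a boundary that it crosses consists of its crossing edges up to translation, their pairing by the paths of the cycle below the boundary, and the total weight of those paths. There are at most $3\cdot(4m)^2\cdot2\cdot2=192m^2$ types.

If boundaries $i<j$ have the same type, replace the part of the cycle below $j$ by the translate of the part below $i$. The result is a cycle of the same weight and smaller span. Hence, if there is an even cycle, there is one within $200m^2$ consecutive cells. Apply Theorem 2.7(a) to these cells. ∎

An infinite brace is *thick* if deleting at most four vertices always leaves exactly one infinite component.

**Theorem 4.3** *If an instance is not thin and has no funnel or reverse funnel, then $B$ is a thick brace.*

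**Proof:** Suppose $D-v$ is not strongly connected. Its vertices split into nonempty sets $X,Y$ with no edge from $X$ to $Y$. Both are infinite, since there are no funnels of either kind. By periodicity, every edge lies on a directed cycle of bounded length. For an edge from $Y$ to $X$ this cycle contains $v$, so there are only finitely many such edges.

Theorem 2.3 now shows that $r=1$, and that one of $X,Y$ contains all low cells and the other all high cells. A static cycle of label $p\ne0$ lifts to $|p|$ disjoint two-way infinite paths. As $f^+,f^-\ge2$, there are two disjoint directed paths from $X$ to $Y$. Both must contain $v$, a contradiction. So $B$ is a brace.

For $r\ge2$, thickness follows from Theorem 2.3. For $r=1$, take static perfect matchings with labels $f^+$ and $-f^-$. Their symmetric difference consists of disjoint cycles whose labels, suitably oriented, sum to $f^++f^-\ge5$. These lift to at least five disjoint paths joining the low cells to the high cells, and four vertices cannot meet them all. ∎

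## 5 Separators of Size Four

We use two simple facts about braces.

(A) *A good brace contains no $K_{2,3}$.* Every 4-cycle of a brace is the difference of two matchings, so in a good brace its signs sum to $1$. But the three 4-cycles of $K_{2,3}$ cover each edge twice.

(B) *In an infinite brace, each vertex has at least three neighbors, and each finite connected set with more than one vertex has at least four outside neighbors.* Let $Y$ be a finite nonempty subset of one class. Deleting two vertices of that class outside $Y$, and any two of the other class, leaves a matching. Hence $Y$ has at least $|Y|+2$ neighbors. For the second assertion, apply this to both classes of the set and add.

In particular, a thick brace is 3-connected.

**Definition 5.1** Let $S=\{a_1,a_2,b_1,b_2\}$ be a trisector of a brace $B$, with the $a_i$ in the plus class. Fix a matching $N$ of $B-S$. A *link* is a path from some $a_i$ to some $b_j$, with no other vertex in $S$, whose second, fourth, and subsequent even-numbered edges lie in $N$. A single edge counts as a link.

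The brace $B^S$ is obtained by adding four new edges $a_ib_j$, which form a cycle $C$. Each new edge is signed so that the cycle it forms with one chosen link has defect zero.

The next theorem shows that these links exist. Its finite case is essentially in [13, 10].

**Theorem 5.2** *Let $K$ be a component of $B-S$.*

*(1) For all $i,j$ there is a link from $a_i$ to $b_j$ with nonempty interior in $K$. In particular, $K$ is adjacent to all of $S$.*

*(2) The subgraph of $B^S$ induced by $K\cup S$ is a brace.*

*(3) If $B$ is good, then so is $B^S$, and so is its subgraph induced by $S$ and any components of $B-S$.*

**Proof:** Let $M^*=N\cup\{a_1b_1,a_2b_2\}$, using the new edges. The digraph of $B^S$ with respect to $M^*$ is strongly 2-connected. Let $s_i$ be its vertex $a_ib_i$, and let $z$ be a vertex arising from $K$. There is a path from $s_1$ to $z$ avoiding $s_2$, and one from $z$ to $s_2$ avoiding $s_1$. Their union contains a link from $a_1$ to $b_2$ through $K$. Symmetry gives (1). A directed path through another component can be replaced by one of the new edges between $s_1$ and $s_2$, which gives (2).

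Suppose $B$ is good. For a link $P$, let $\epsilon(P)$ be the defect of the cycle it forms with its new edge. If $P$ joins $a_1$ to $b_1$ and $P'$ is a disjoint link from $a_2$ to $b_2$, then $N\triangle P\triangle P'$ is a matching of $B$, and
$$\beta(M^*,N\triangle P\triangle P')=\epsilon(P)+\epsilon(P').$$
The left side does not depend on $P$ and $P'$, since $B$ is good. Any two choices of $P$ admit a common $P'$, because there are three components. So all links from $a_1$ to $b_1$ have the same $\epsilon$. By symmetry and the choice of signs, every link has $\epsilon=0$.

It follows that $M^*$ has defect zero relative to the matchings of $B$. By symmetry so does $M^*\triangle C$, and hence $\beta(C)=0$.

Consider an $M^*$-alternating cycle. If it avoids $S$, it lies in one component. It then alternates for a matching of $B$ built from links through two other components, so its defect is zero. If it contains exactly one of $a_1b_1,a_2b_2$, its defect is $\epsilon(P)=0$ for a link $P$. If it contains both, it arises from $C$ by replacing edges with links, and each replacement changes the defect by $\epsilon=0$. Thus $B^S$ is good. The subgraphs in (3) are good because $M^*$ restricts to perfect matchings of them. ∎

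We call an infinite graph *planar* if all its finite subgraphs are planar. The following is the infinite counterpart of Theorem 2.7(b).

**Theorem 5.3** *A good thick brace $B$ with no trisector is planar.*

**Proof:** Suppose $J$ is a finite nonplanar subgraph. We may assume it has more than 14 vertices. Exhaust $V(B)$ by finite sets $V(J)\subseteq U_1\subseteq U_2\subseteq\cdots$. Theorem 3.4 gives finite good braces $H_j$ whose edges at $U_j$ are those of $B$.

We claim that, for some $j$, no trisector of $H_j$ separates two vertices of $J$. Otherwise, after passing to a subsequence, trisectors $S_j$ separate the same pair $z,z'$. Take a maximal set $S$ contained in infinitely many $S_j$, and pass to those $j$. Each vertex outside $S$ now lies in only finitely many $S_j$. Hence each path of $B-S$ is a path of $H_j-S_j$ for all large $j$.

Therefore $S$ separates $z$ from $z'$ in $B$. By thickness, $B-S$ has a finite component. For large $j$ this is a component of $H_j-S_j$, so it is adjacent to all of $S_j$. Thus $S_j=S$. For large $j$, neighbors of $S$ that are connected in $B-S$ are also connected in $H_j-S$. Each of the at least three components of $H_j-S$ contains such a neighbor. So $S$ is a trisector of $B$, a contradiction. This proves the claim.

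Now take a smallest finite good brace $H\supseteq J$ in which no trisector separates two vertices of $J$. By Theorem 2.7(b) it has a trisector $S$. Let $K$ be the component containing $V(J)-S$, and let $H'$ be the subgraph of $H^S$ induced by $K\cup S$. By Theorem 5.2, $H'$ is a smaller good brace containing $J$. So it has a trisector $S'$ separating two vertices of $J$.

We have $S'\ne S$, since $K$ is connected. Moreover, $S\cap S'$ is not a pair of opposite vertices of $C$, since $(H')^{S'}$ would then violate (A). Hence $C-S'$ is nonempty and connected. The vertices of $H$ outside $H'$ therefore attach to just one component of $H'-S'$. Distinct components of $H'-S'$ thus remain separated in $H-S'$. So $S'$ is a trisector of $H$ separating two vertices of $J$, a contradiction. ∎

**Definition 5.4** Let the matched graph $B$ of an instance be a thick brace. A *gadget* consists of a trisector $S$ and a union $K$ of two finite components of $B-S$, such that $K^t$ is disjoint from $K\cup S$ for every $t\ne0$. Its *test graph* $F$ is the subgraph of $B^S$ induced by $K\cup S$, with the new signs chosen by links through $K$. To *replace* the gadget, delete all $K^t$ and add all $C^t$.

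In a gadget $|K|\le2n$, and both components are adjacent to all of $S$. So Theorem 2.4 finds a gadget in polynomial time whenever one exists. Any perfect matching of $K$ can serve as the restriction of $N$, so the links and $F$ can be computed within $K\cup S$.

**Theorem 5.5** *If the matched graph of an instance is a good thick brace with a trisector $S$, then it has a gadget.*

**Proof:** Let $R$ be the union of the finite components of $B-S$. There are at least two of them. Fix $t\ne0$ and put $S'=S^t$, so that $S'\ne S$.

Suppose first that $S'$ has vertices in two components of $B-S$. Every component of $B-S'$ supplies a path between these vertices, and so contains a vertex of $S$. By the same argument, every component of $B-S$ contains a vertex of $S'$. Some finite component $K_1$ of $B-S$ then contains exactly one vertex $s$ of $S'$.

Let $L$ be a component of $K_1-s$. It lies in one component of $B-S'$, and at least two vertices of $S$ lie in other components. So $L$ has at most three neighbors, and by (B) it is a single vertex. Thus $K_1$ is a star. As it has a perfect matching, it has just two vertices. By (B), $s$ has two neighbors in $S$. Together with $C$ this gives a $K_{2,3}$ in $B^S$, contrary to (A).

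Hence $S'-S$ lies in one component $L$ of $B-S$. The other components together with $S-S'$ form a connected set avoiding $S'$. If $L$ were finite, this set would be infinite. We would then have $R^t\subseteq L$, although $|L|<|R|$. So $S^t\cap R=\emptyset$ for all $t\neq0$, and by translation $S\cap R^t=\emptyset$.

If a finite component of $B-S$ met one of $B-S^t$, each would avoid the separator of the other. They would then be equal, and their sets of neighbors would give $S=S^t$. So $R\cap R^t=\emptyset$, and any two components in $R$ form a gadget. ∎

**Theorem 5.6** *Replacing a gadget yields the matched graph $B'$ of an instance of the same dimension with fewer static vertices. The graph $B$ is good iff $F$ and $B'$ are good.*

**Proof:** A matching $N$ of $B$ matches a balanced subset of each $S^t$ into $K^t$. Replace its edges meeting $K^t$ by edges of $C^t$ covering that subset, using the translates of $a_1b_1,a_2b_2$ when the subset is all of $S^t$. This gives a perfect matching $\pi(N)$ of $B'$. We equip $B'$ with the periodic matching $M'=\pi(M)$.

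For each balanced $S_0\subseteq S$, links through the two components give a perfect matching of $K\cup S_0$ in which every edge meets $K$. Hence every matching of $B'$ has the form $\pi(N)$ after finitely many of the cycles $C^t$ are switched. In constructing $N$ we use the edges of $M$ wherever the given matching agrees with $M'$ on $C^t$.

The graph $B'$ is connected, since paths through $K^t$ can be rerouted along $C^t$. Each old edge of $B'$ lies in some $N$, and thus in $\pi(N)$. Two links give a matching $N$ that matches all of $S^t$ into $K^t$, and each edge of $C^t$ lies in $\pi(N)$ or $\pi(N)\triangle C^t$. So the digraph of $B'$ is strongly connected.

If $B$ is good, every $F^t$ is good by Theorem 5.2. It remains to assume that the $F^t$ are good and to compare $B$ with $B'$. We claim that
$$\beta(M,N)=\beta(M',\pi(N)).$$
Work in $B$ with all $C^t$ added. There are finitely many $t$ for which $M$ and $N$ differ on edges meeting $K^t$. For each of these, alter both matchings by replacing their edges meeting $K^t$ with the edges of $C^t$ prescribed by $\pi$ and one fixed perfect matching of $K^t$.

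In each alteration, the removed and inserted edges cover the same vertices. They extend by the same edges of $C^t$ to perfect matchings of $F^t$, so the alteration has defect zero. The altered matchings have symmetric difference $M'\triangle\pi(N)$, which proves the claim. Since also $\beta(C^t)=0$, the graph $B$ is good iff $B'$ is good. ∎

## 6 Even Cycles in Planar Dynamic Graphs

In this section $B$ is the matched graph of an instance, and is simple and 3-connected. We use a tree labeling of its static graph, so that each cell is connected.

**Definition 6.1** Let $A$ consist of the nonzero labels and their negatives. This set generates $\mathbf Z^r$. The *cell graph* joins $x$ to $x+a$ for all $a\in A$, and is a minor of $B$. The *window* $W_j(x)$ is the subgraph of $B$ induced by the cells at distance at most $j$ from $x$ in the cell graph. A cycle is *local* if it lies in some $W_2(x)$. The *cycle space* consists of the finite edge sets with all degrees even, under addition modulo 2.

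**Theorem 6.2** *For every $Q$ in the cycle space and every $t\in\mathbf Z^r$, the set $Q+Q^t$ is a sum of local cycles.*

**Proof:** It suffices to treat $t\in A$. Join each vertex $y$ to $y^t$ by a path $P_y$ within their two cells. For an edge $e=yz$, the set $e+e^t+P_y+P_z$ has even degrees and lies in some $W_2(x)$. Sum over $e\in Q$. The paths cancel. ∎

A *rotation system* assigns a cyclic order to the edges at each vertex. It is *planar* if it describes a plane drawing of every finite connected subgraph. By compactness, $B$ is planar iff it has a planar rotation system. We use two standard facts; see [12] for background. First, a rotation system thickens the graph into an orientable surface, and it is planar iff the mod 2 intersection form $Q\cdot Q'$ vanishes on the cycle space. This form is bilinear, and is zero on vertex-disjoint sets. Second, by Whitney's theorem, two planar rotation systems of a finite 2-connected graph differ by reflection and by flips of one side of a separation of order two.

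**Theorem 6.3** *In polynomial time we can decide whether $B$ is planar. If it is, we obtain a planar rotation system, described by its restriction to cell $0$ and a homomorphism $\chi:\mathbf Z^r\to\mathbf Z_2$ that tells which translations reverse it.*

**Proof:** We first show that a rotation system which is planar on every $W_4(x)$ is planar. Two local cycles are disjoint or lie in a common $W_4(x)$, so their product is zero. Let $L$ be local and $Q$ arbitrary, and choose $t$ with $Q^t$ disjoint from $L$. Theorem 6.2 gives $L\cdot Q=L\cdot Q^t=0$. For arbitrary $Q'$, choosing $Q^t$ disjoint from $Q'$ now gives $Q'\cdot Q=Q'\cdot Q^t=0$.

Next we show that no set $S$ of at most two vertices separates two vertices $y,z$ of $W_2(x)$ within $W_{18}(x)$. Take a $y$–$z$ path $P$ in $B-S$, and a $y$–$z$ path $P_0$ in $W_2(x)$. Put $Q=P+P_0$, and choose $t$ with $Q^t$ avoiding $S$. Write $Q+Q^t=L_1+L_2$, where $L_1$ is a sum of local cycles meeting $S$ and $L_2$ is a sum of local cycles avoiding $S$. Then
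$$P_0+L_1=P+Q^t+L_2 .$$
The right side avoids $S$ and has odd degree exactly at $y$ and $z$, so it contains a $y$–$z$ path. By the left side, this path lies in the union of $W_2(x)$ and at most two windows of radius four. Being connected, it lies in $W_{18}(x)$.

It follows that $W_2(x)$ lies in one block of $W_{18}(x)$, and on one side of every separation of order two of that block. A vertex of $W_1(x)$ has all its neighbors in $W_2(x)$. So at most one of its edges belongs to the other side, and flipping that side does not change its rotation. By Whitney's theorem, all planar rotation systems of $W_{18}(x)$ agree on the vertices of $W_1(x)$, up to reflection.

Neighboring windows overlap, and all degrees are at least three. Hence $B$ has at most one planar rotation system up to reflection. Translations act on it through a homomorphism $\chi$.

The algorithm is now as follows. If $|A|>6$, a large box in the cell graph has average degree above six, and $B$ is not planar. Otherwise our windows have boundedly many cells. Embed $W_{18}(0)$, and read off the rotations of cell $0$ and the values $\chi(a)$ for $a\in A$. Solve for $\chi$ by linear algebra, and test the resulting rotation system on $W_4(0)$. If $B$ is planar, every step succeeds. If every step succeeds, the system is planar on every $W_4(x)$, and hence on $B$. ∎

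Local cycles alone do not determine whether $B$ is good, since $B$ may be a cylinder of exponential circumference. We use Kasteleyn's theorem [8]: a finite connected plane bipartite graph has signs $\sigma_0$ under which the defect of each cycle is the number of vertices inside it, modulo 2.

**Theorem 6.4** *If $B$ is planar, we can decide in polynomial time whether it is good.*

**Proof:** For a cycle $Q$, let $\lambda(Q)$ count the vertices of $Q$ whose $M$-edge leaves $Q$ on the left. The counts for left and right add up to $|Q|-2|Q\cap M|$, so they have the same parity. Put
$$\delta(Q)=\beta(Q)+\lambda(Q)\pmod2 .$$
This function is invariant under translation.

Given finitely many cycles, draw a finite connected subgraph that contains them and is perfectly matched by $M$. In this drawing, $\lambda(Q)$ has the parity of the number of vertices inside $Q$. Hence $\delta(Q)=\sigma(Q)+\sigma_0(Q)$ for each of the cycles. So $\delta$ extends to a linear function on the cycle space.

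On alternating cycles $\delta=\beta$. These cycles span the cycle space, because the directed cycles of a strongly connected digraph span its cycle space. Thus $B$ is good iff $\delta$ vanishes on a spanning family. We test the fundamental cycles of $W_2(0)$, which accounts for all local cycles. It remains to span the cycle space modulo local cycles.

Write $A=\{\pm g_1,\dots,\pm g_s\}$, where $g_1,\dots,g_r$ form a basis modulo 2. The steps of a closed walk between cells spell a word in $A$. Modulo local cycles, the edge set of the walk is determined by this word and the starting cell. By Theorem 6.2 the starting cell is irrelevant. Exchanging consecutive letters or cancelling inverse letters also changes the set only by local cycles. Its class therefore depends only on the vector of signed letter counts, and does so additively. These vectors form the lattice
$$\Lambda=\Big\{z\in\mathbf Z^s:\sum_i z_ig_i=0\Big\}.$$

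For each $i>r$, let $p$ be the least positive integer for which
$$p\,g_i=q_1g_1+\dots+q_rg_r$$
with integers $q_j$. It is odd, since $g_1,\dots,g_r$ generate a lattice of odd index. Every $z\in\Lambda$ has an odd multiple that is an integer combination of these $s-r$ relations. So they span $\Lambda/2\Lambda$, and one cycle for each relation suffices.

Starting in cell $0$, take $q_1$ steps $g_1$, then $q_2$ steps $g_2$, and so on, where a negative count means steps in the opposite direction. Return by $p$ steps $-g_i$. The outward cells are distinct by linear independence. The intermediate cells of the return lie outside the lattice of $g_1,\dots,g_r$, by minimality of $p$. Use one fixed static edge for each generator and tree paths within cells. This gives a simple cycle $Q_i$ of $B$.

The value $\delta(Q_i)+1$ is a sum of contributions from the cells visited. The contribution of cell $x$ depends only on the entering step, the leaving step and $\chi(x)$. In the interior of each of the at most $r+1$ straight runs, it therefore has period two. The numbers $p,q_j$ have polynomially many bits, so $\delta(Q_i)$ can be computed in polynomial time. ∎

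## 7 Even Cycles in k-Dimensional Dynamic Digraphs

The following algorithm treats one instance. For a general labeled digraph we first apply Theorem 2.2. We then use Theorem 2.7(a) on the components of dimension zero and EVENCYCLE on the others.

**Algorithm EVENCYCLE($G,T,w$)**

Input: labeled digraph of positive dimension whose dynamic digraph $D$ is strongly connected.
Output: Yes, if $D$ has an even cycle; No, otherwise.

```
1. IF D has a separated funnel or reverse funnel THEN
     IF its test digraph has an even cycle THEN RETURN Yes
     ELSE collapse all its translates and GO TO 1
2. IF the instance is thin THEN RETURN the answer of Theorem 4.2
3. IF B has a gadget THEN
     IF its test graph is not good THEN RETURN Yes
     ELSE replace the gadget and GO TO 1
4. IF B has parallel edges of different signs THEN RETURN Yes
   ELSE keep one edge of each parallel class, preferring M
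5. IF B is not planar THEN RETURN Yes
6. IF B is good (Theorem 6.4) THEN RETURN No ELSE RETURN Yes
```

**Theorem 7.1** *Given a digraph with labels in $\mathbf Z^k$ and weights in $\mathbf Z_2$, we can decide whether its dynamic digraph has an even cycle in deterministic time polynomial in the binary size of the input. The dimension $k$ is part of the input.*

**Proof:** Steps 1 and 3 are correct and preserve strong connectivity, by Theorems 3.2 and 5.6. When step 2 is reached, there are no funnels of either kind, by Theorem 3.3. When step 3 is reached, $B$ is therefore a thick brace, by Theorem 4.3.

In step 4, every edge lies in a matching, so parallel edges of different signs give two matchings of relative defect one. Removing a parallel edge of equal sign affects neither goodness nor connectivity. Afterwards $B$ is simple and 3-connected, so section 6 applies. If $B$ is good, then it has no trisector by Theorem 5.5, and it is planar by Theorem 5.3. This justifies step 5. Step 6 is Theorem 6.4.

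Each return to step 1 removes a static vertex and adds at most four static edges. A new label is a signed sum of $O(n)$ old labels, including the shifts that give $M'$ label zero. So there are at most $n$ returns, and each adds $O(\log n)$ bits to each coordinate of a label. Every step takes polynomial time. ∎

**Theorem 7.2** *A strongly connected dynamic digraph of dimension at least three has an even cycle under every assignment of weights in $\mathbf Z_2$ to its edges, periodic or not. In dimension two there is a strongly connected dynamic digraph whose directed cycles all have odd length.*

**Proof:** The proofs of Theorems 3.2–3.4, 4.3 and those of section 5 do not need the weights to be periodic. One only has to weight each collapsed funnel by its own paths, and to sign each $C^t$ by its own links.

Take a counterexample to the first assertion with the fewest static vertices. By Theorems 3.2 and 3.3 it has no funnel of either kind, so $B$ is a good thick brace. By Theorems 5.5 and 5.6 it has no trisector, so it is planar. But its cell graph is a minor of $B$, and three independent labels generate a copy of the cubic lattice in the cell graph. That lattice is not planar.

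For the second assertion, color the faces of the hexagonal lattice properly with red, green and blue. Let $M$ consist of the edges on no red face, and put $\sigma=0$, so that $w\equiv1$. Every edge lies on a green or blue face, and these faces are alternating. So the digraph is strongly connected. By Euler's formula, a cycle of length $2\ell$ that encloses $h$ faces and $i$ vertices satisfies $\ell+i=2h+1$. For an alternating cycle $i$ is even, so $\ell$ is odd. ∎

## 8 Conclusions and Open Problems

Parity does not take cycle detection in dynamic digraphs out of polynomial time. We have not tried to optimize the running time, and three further questions remain. Can one also produce, in polynomial time, a compressed description of an even cycle? Is it decidable whether a dynamic digraph has a simple cycle of length divisible by three? For which other groups of labels is the even cycle problem decidable? Theorem 6.2 uses commutativity, so the last question appears to need another idea.
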